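# Universal Hypothesis Testing with Simulators: How Many Calls Does Optimality Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often a goodness-of-fit test must run a black-box simulator of the model to reach the Chernoff-Stein type-II error exponent against every alternative. With $n$ observations, tests that see only independent model outputs need $\omega(n)$ calls. We let the test choose the simulator's seeds. For a fixed simulator, the necessary and sufficient number of calls is then $\Omega(n)$ if the simulator is merely measurable, $\omega(n/\log n)$ if it lies in a subcritical Sobolev space $W^{r,p}$, $\Omega(n^{1-1/p})$ in a critical one, and $\omega(1)$ if it is almost everywhere continuous. One Maximum Mean Discrepancy (MMD) test with stratified seeds attains all four thresholds, and the converses cover all adaptive tests. At the scale $n/\log n$, the best exponent that can be guaranteed is a clipped Kullback-Leibler divergence. For Lipschitz generators whose Gaussian latent dimension grows with $n$, we show that $o(n)$ calls suffice if and only if this dimension is $n^{o(1)}$. When it is of order $\log n$, the threshold is $\omega(n/\sqrt{\log n})$.

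## 1 Introduction

A goodness-of-fit test decides whether a sample $x^n$, drawn from an unknown distribution $Q$, agrees with a model $P$. At a fixed level, its type-II error probability cannot decay at an exponential rate above the Kullback-Leibler Divergence (KLD) $D(P\|Q)$. Hoeffding [13] reached this rate for all $Q$ at once on finite alphabets, and Zhu, Chen, Yang and Chen [28] did so on $\mathbb R^d$ with kernel tests.

Many models are available only as programs that turn a random seed into an output. For such models, [28] follows [19] in drawing $m$ independent outputs and applying a two-sample test. The optimal exponent is attained when $m/n\to\infty$, and the converse in [28] shows that $m=O(n)$ is too few. This is costly when each run is expensive.

That converse treats the model as a second population. A simulator offers more, because the person running it supplies the seeds. We ask: *how many calls does a universally optimal test need when it may choose the seeds?* The test must remain valid for every simulator, so it cannot simply trust a quadrature rule.

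**Contributions.** We give necessary and sufficient budgets for four classes of simulators, ranging from $\Omega(n)$ to $\omega(1)$. A single kernel test, which has level $\alpha$ at every sample size, is optimal in all of them. In particular, for any $\epsilon>0$, $\epsilon n$ calls suffice with no regularity assumption. We also find the best guaranteed exponent when the budget is too small for universal optimality.

We then consider Lipschitz generators with a growing number of Gaussian latent variables. Seed control saves an unbounded factor in every subpolynomial dimension. In polynomial dimension, the budget $\omega(n)$ of [28] is necessary for every test.

**Paper Outline.** Section 2 states the problem and Section 3 discusses earlier work. Section 4 analyzes the stratified kernel test, and Section 5 gives the matching converse. Section 6 treats growing seed dimension, and Section 7 concludes. Longer proofs are in the supplementary material.

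## 2 Problem

A *simulator* is a Borel map $G$ from a seed space $(\mathcal U,\lambda)$ to $\mathbb R^d$. Its model is $P_G=G_\#\lambda$, the law of $G(u)$ for $u\sim\lambda$. Until Section 6, $\mathcal U=[0,1)^s$ with $s$ fixed, and $\lambda$ is Lebesgue measure. *Smooth* means $C^\infty$ on the closed cube. We write $Pf=\int f\,dP$ and $\mathrm{TV}(P,R)=\sup_B|P(B)-R(B)|$. Logarithms are natural.

A test with *budget* $m=m_n\ge1$ observes $x^n$, evaluates $G$ at no more than $m$ seeds, and then accepts or rejects $H_0:Q=P_G$. Each seed, and the decision, may depend measurably on the data, on private randomness and on earlier outputs.

Let $\beta_n(G,Q)$ be the probability of acceptance when $x^n$ is i.i.d. from $Q$. As in [28], this probability includes the randomness of the simulation. The test has *level $\alpha\in(0,1)$* if $\beta_n(G,P_G)\ge1-\alpha$ for every $n$ and every simulator $G$. Its type-II error exponent is

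$$e(G,Q)=\liminf_{n\to\infty}-\frac1n\log\beta_n(G,Q).$$

Once $G$ is fixed, the calls only randomize the test, so the classical bound applies.

**Lemma 1 (Chernoff-Stein Lemma [5]).** *If $D(P_G\|Q)<\infty$, every level $\alpha$ test satisfies $e(G,Q)\le D(P_G\|Q)$.*

**Problem Statement.** Call a level $\alpha$ test *universally optimal on a class $\mathcal G$* if $e(G,Q)=D(P_G\|Q)$ for all $G\in\mathcal G$ and all $Q$ with $0<D(P_G\|Q)<\infty$. For which budgets does such a test exist?

## 3 Related Work

The closest results are in [28] and its journal version [29]. Suppose a test sees only $m$ independent outputs, with $m/n\to\rho\in(0,\infty)$. By Theorems 7 and 8 of [28], its best exponent per observation is $\inf_R\{D(R\|Q)+\rho D(R\|P)\}$. Recent work revisits and refines two-sample exponents [9, 12] and treats very unequal sample sizes [24]. Likelihood-free testing studies the minimax trade-off between simulated and real samples [7, 17]. These works access distributions through independent draws. We know of no earlier study of error exponents with chosen seeds.

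Choosing seeds is standard in numerical integration. Our first design is Haber's stratified rule [10], and quasi-Monte Carlo seeds were used for MMD based inference in [22]. Kunsch and Rudolf [18] found the optimal confidence of Monte Carlo integration on sufficiently smooth Sobolev balls. Our intermediate thresholds arise in Sobolev spaces that do not embed in the continuous functions. Our second design redraws seeds until a Gram matrix is well conditioned, as in [11]; this is a form of rerandomization [20].

The converses use bump functions in the tradition of Bakhvalov [2], and a union of caps suggested by Nazarov's construction [21]. The clipped divergence below belongs to a family studied by Dupuis and Mao [6]. Its optimizer is Huber's clipped likelihood ratio [14], which also appears in private testing [4].

## 4 Stratified Kernel Tests

Let $k$ be a kernel with $0\le k\le K$ whose Reproducing Kernel Hilbert Space $\mathcal H_k$ is a dense subspace of $C_0(\mathbb R^d)$. Gaussian and Laplacian kernels qualify [26]. The MMD is $d_k(P,Q)=\sup_{\|h\|_{\mathcal H_k}\le1}(Ph-Qh)$ [8].

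### 4.1 A Clipped Divergence

For $0\le\tau<\infty$, define

$$D_\tau(P\|Q)=\inf_R\big\{D(R\|Q)+\tau\,\mathrm{TV}(R,P)\big\},$$

and put $D_\infty=D$. The first term will be the cost of the data resembling $R$. The second will be the cost of the simulated outputs resembling $R$.

**Lemma 2.** *For $\tau<\infty$, the infimum is attained by some $R$ equivalent to $Q$, and*

$$D_\tau(P\|Q)=\max_{0\le f\le\tau}\{Pf-\log Qe^f\},$$

*where $f$ ranges over Borel functions.*

*Proof.* For any such $f$ and any $R$, the Donsker-Varadhan inequality gives

$$Pf-\log Qe^f\le Rf-\log Qe^f+\tau\,\mathrm{TV}(R,P)\le D(R\|Q)+\tau\,\mathrm{TV}(R,P).$$

Take densities $\rho_P,\rho_Q$ with respect to $P+Q$, and set $\rho_R=\min\{\max\{\rho_P,c\rho_Q\},ce^\tau\rho_Q\}$. By continuity, some $c\in[e^{-\tau},1]$ makes this a probability density. Let $f=\log(\rho_R/(c\rho_Q))$ where $\rho_Q>0$, and $f=\tau$ elsewhere.

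Then $f=\tau$ where $\rho_P>\rho_R$, and $f=0$ where $\rho_P<\rho_R$. So the first inequality is an equality. The second is an equality because $dR/dQ=ce^f$. ∎

In particular, $D_\tau(P\|Q)=D(P\|Q)$ whenever $P$ and $Q$ are equivalent and $\log(dP/dQ)$ takes values in an interval of length $\tau$.

### 4.2 The Test and Its Error Exponent

Divide $\mathcal U$ into $M=\lfloor m^{1/s}\rfloor^s$ congruent cubes, called *strata*. Draw one uniform seed $u_i$ from each, independently, and set $y_i=G(u_i)$. Let $\hat P_M$ and $\hat Q_n$ be the empirical measures of $y^M$ and $x^n$. The *stratified kernel test* accepts when

$$d_k(\hat P_M,\hat Q_n)\le\gamma_{M,n}(\alpha):=\sqrt{K/M+K/n}\,\big(1+\sqrt{\log(1/\alpha)}\big).$$

Let $W^{r,p}$, with integer $r\ge1$ and $1\le p<\infty$, denote the simulators whose weak derivatives up to order $r$ lie in $L^p$. To each class in the following table we attach a function $a_m(A)$, $A\ge1$, and the index

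$$\tau=\sup_{A\ge1}\ \liminf_{n\to\infty}\frac mn\,a_m(A).$$

| Class $\mathcal G$ | $a_m(A)$ | Resulting $\tau$ |
|---|---|---|
| All simulators | $A$ | $\infty$ if $\liminf m/n>0$, otherwise $0$ |
| $W^{r,p}$, $rp<s$ | $A+\frac{rp}{s-rp}\log m$ | $\frac{rp}{s-rp}\liminf\frac{m\log m}n$ |
| $W^{r,p}$, $rp=s$, $p>1$ | $A\,m^{1/(p-1)}$ | $\infty$ if $\liminf m^{p/(p-1)}/n>0$, otherwise $0$ |

The function $a_m$ measures how unlikely a stratum is to return an atypical output. The following lemma is proved in Appendix A.

**Lemma 3.** *Let $G$ belong to one of these classes, and fix $\epsilon\in(0,1)$ and $A\ge1$. For all large $M$ there are points $c_1,\dots,c_M$ such that*

$$\mathbf P(|y_i-c_i|>\epsilon)\le e^{-a_M(A)}$$

*for all but at most $\epsilon M$ strata. If $G$ is almost everywhere continuous, the right-hand side can be replaced by $0$.*

**Theorem 1.** *The stratified kernel test has level $\alpha$. For every $Q$:*

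1. *if $G$ belongs to a class in the table, then $e(G,Q)\ge D_\tau(P_G\|Q)$;*
2. *if $G$ is almost everywhere continuous and $m\to\infty$, then $e(G,Q)\ge D(P_G\|Q)$.*

*Proof.* Write $P=P_G$. The laws of the $y_i$ average to $P$. Under $H_0$, the statistic is therefore the norm of a sum of independent vectors in $\mathcal H_k$ with total mean zero. Its second moment is at most $\sigma^2=K/M+K/n$. Changing one $y_i$ or one $x_i$ moves it by at most $\sqrt{2K}/M$ or $\sqrt{2K}/n$, respectively. McDiarmid's inequality gives $\mathbf P(d_k>\sigma+t)\le e^{-t^2/\sigma^2}$, which proves the level.

For part 2, put $\tau=\infty$ in what follows. For part 1, we may assume $\tau>0$. In both cases $m\to\infty$, $M/m\to1$ and $\gamma:=\gamma_{M,n}(\alpha)\to0$.

Fix a finite $\tau'<\tau$ and a function $f=h+\text{const}$ with $h\in\mathcal H_k$ and $0\le f\le\tau'$. Acceptance implies $\hat Q_nf-\hat P_Mf\ge-\gamma\|h\|_{\mathcal H_k}$. With $b=n/M$, Markov's inequality gives

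$$\beta_n(G,Q)\le e^{n\gamma\|h\|_{\mathcal H_k}}\,(Qe^f)^n\prod_{i=1}^M\mathbf Ee^{-bf(y_i)}.\tag{1}$$

Fix $\epsilon\in(0,1)$ and let $w=\sup_{|x-y|\le\epsilon}|f(x)-f(y)|$. In part 1, the definition of $\tau$ gives $A_0$ with $a_m(A_0)\ge b\tau'$ for large $n$. A larger constant $A$ then satisfies $a_M(A)\ge b\tau'+\log(1/\epsilon)$ for large $n$.

In either part, Lemma 3 shows that in all but $\epsilon M$ strata, $|f(y_i)-f(c_i)|\le w$ outside an event of probability at most $\epsilon e^{-b\tau'}$. For these strata,

$$\mathbf Ee^{-bf(y_i)}\le e^{-b(f(c_i)-w)}\big(1+\epsilon(1-e^{-b\tau'})\big)\le e^{-b(f(c_i)-w-\epsilon\tau')},$$

and $f(c_i)\ge\mathbf Ef(y_i)-w-\epsilon\tau'$. For the other strata, use $\mathbf Ee^{-bf(y_i)}\le1\le e^{-b(\mathbf Ef(y_i)-\tau')}$.

The product in (1) is thus at most $e^{-n(Pf-2w-3\epsilon\tau')}$. Since $f$ is uniformly continuous, letting $\epsilon\to0$ yields

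$$e(G,Q)\ge Pf-\log Qe^f.\tag{2}$$

Any Borel $f$ with values in $[0,\tau']$ is a limit, in $(P+Q)$-measure, of compactly supported continuous functions with values in $[0,\tau']$. Each of these is uniformly within $\zeta$ of some $h\in\mathcal H_k$, and then $0\le h+\zeta\le\tau'+2\zeta<\tau$ for small $\zeta$. By bounded convergence, (2) holds for all such Borel $f$. Finally let $\tau'\uparrow\tau$, and apply Lemma 2 if $\tau<\infty$ or the Donsker-Varadhan formula if $\tau=\infty$. ∎

## 5 The Optimal Number of Calls

### 5.1 A Converse for All Tests

An adaptive test might concentrate its calls, or probe again near suspicious outputs. The next theorem, proved in Appendix B, shows that this does not improve the guarantee of Theorem 1.

**Theorem 2.** *Let $\mathcal G$ be a class in the table, and suppose $\tau<\infty$. Fix $\epsilon>0$ and any test with budget $m$ that meets the level constraint for smooth simulators.*

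1. *For any smooth $G_0$ and $G_1$, there is $G\in\mathcal G$ with $\lambda(G\ne G_1)<\epsilon$ and $e(G,P_{G_0})\le\tau$. In the Sobolev cases, also $\|G-G_1\|_{W^{r,p}}<\epsilon$.*
2. *For any nonatomic $P$ and $Q$, there are $G\in\mathcal G$ and a Borel injection $\sigma:\mathbb R^d\to\mathbb R^d$ such that*

$$\mathrm{TV}(P_G,\sigma_\#P)<\epsilon\qquad\text{and}\qquad e(G,\sigma_\#Q)\le D_\tau(P\|Q)+\epsilon.$$

The injection only relabels the sample space. Like the KLD, $D_\tau$ is unchanged by relabeling, and it is $\tau$-Lipschitz in $P$ for total variation. On nonatomic pairs, $D_\tau$ is therefore the largest guarantee that is invariant under relabeling and continuous in $P$. In particular, the constant $rp/(s-rp)$ is sharp.

**Corollary 1.** *A universally optimal test on $\mathcal G$ exists if and only if the budget satisfies the condition below. When it does, the stratified kernel test is universally optimal.*

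| Class $\mathcal G$ | Necessary and sufficient condition |
|---|---|
| All simulators | $\liminf m/n>0$ |
| $W^{r,p}$, $rp<s$ | $m\log n/n\to\infty$ |
| $W^{r,p}$, $rp=s$, $p>1$ | $\liminf m/n^{1-1/p}>0$ |
| Any class between the smooth and the almost everywhere continuous simulators | $m\to\infty$ |

*Proof.* Each of the first three conditions is equivalent to $\tau=\infty$. Sufficiency follows from Theorem 1 and Lemma 1.

For necessity, it is enough to find $G\in\mathcal G$ with $P_G\ne\delta_0$ and $e(G,\delta_0)<\infty$. Indeed, for $Q_\zeta=(1-\zeta)\delta_0+\zeta P_G$ we have

$$e(G,Q_\zeta)\le e(G,\delta_0)-\log(1-\zeta),$$

whereas $D(P_G\|Q_\zeta)$ is finite and tends to infinity as $\zeta\to0$.

In the first three rows, apply part 1 of Theorem 2 with $G_0\equiv0$ and $G_1$ a nonzero constant.

In the last row, suppose $m\le m_*$ infinitely often. Divide $\mathcal U$ into more than $m_*$ cubes, and run the test on $G_0\equiv0$ with data from $\delta_0$. For some fixed cube and infinitely many $n$, the test accepts without visiting that cube with probability bounded away from zero. A nonzero smooth $G$ supported in that cube has $e(G,\delta_0)=0$. ∎

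### 5.2 Remarks

**Other Seed Spaces.** A Gaussian vector and an infinite stream of fair bits are both almost everywhere continuous images of a uniform seed. The last row of Corollary 1 thus covers continuous generators with a fixed Gaussian latent dimension. It also covers every program that halts almost surely after reading finitely many random bits.

**Random Budgets.** Suppose a test makes at most $m_n$ calls in expectation under each smooth null. Make it reject once it exceeds $2m_n/(1-\alpha)$ calls. The new test has level $(1+\alpha)/2$ for smooth simulators and no larger type-II error. The conditions of Corollary 1 ignore constant factors, so they remain necessary. Hence a test cannot save calls on simulators that look smooth while remaining optimal on rough ones.

## 6 Growing Seed Dimension

Holding $G$ fixed hides the effect of the seed dimension. We now take $\mathcal U=\mathbb R^s$ with $s=s_n$, and let $\lambda$ be the standard Gaussian measure.

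Consider simulators $G_n$, indexed by any infinite set of sample sizes, whose Lipschitz constants are bounded and whose laws converge weakly to some $P$. Call a level $\alpha$ test *uniformly optimal* if

$$\liminf_n-\frac1n\log\beta_n(G_n,Q)\ge D(P\|Q)$$

for every such sequence and every $Q$ with $D(P\|Q)<\infty$.

### 6.1 Screened Kernel Tests

A grid of $m$ strata cannot split every coordinate once $s>\log_2m$. We balance low-degree polynomials instead.

Let $j\ge0$ be the largest integer with $9^j\binom{s+j}j^2\le\sqrt m$. Draw $m$ independent seeds, and let $\hat\Gamma$ be the empirical Gram matrix of the orthonormal Hermite polynomials of degree at most $j$. Redraw all the seeds until

$$\|\hat\Gamma-I\|_F^2\le\frac2{\alpha\sqrt m}.\tag{3}$$

This step makes no calls. The *screened kernel test* then evaluates $G$ at these seeds and accepts when $d_k(\hat P_m,\hat Q_n)\le\gamma_{m,n}(\alpha/2)$.

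**Theorem 3.** *The screened kernel test has level $\alpha$. It is uniformly optimal if $m\psi_n/n\to\infty$, where*

$$\psi_n=\left(1+\frac{\log n}{\log(2+s_n/\log n)}\right)^{1/2}.$$

The proof is in Appendix C. It also applies if the test rejects when (3) fails, instead of redrawing. Thus it is enough here to record the seeds of independent runs.

### 6.2 When Seed Control Helps

**Theorem 4.** *Let a test be uniformly optimal, and let $c>0$.*

1. *Along any infinite set of $n$ with $s_n\ge c\log n$, we have $m\sqrt{\log n}/n\to\infty$.*
2. *Along any infinite set of $n$ with $s_n\ge n^c$, we have $m/n\to\infty$.*

Appendix D contains the proof. Combining Theorems 3 and 4 gives three sharp statements.

**Corollary 2.** *A uniformly optimal test with $m=o(n)$ exists if and only if $\log s_n=o(\log n)$. If $s_n=\Theta(\log n)$, a uniformly optimal test exists if and only if $m=\omega(n/\sqrt{\log n})$. If $s_n\ge n^c$ for some $c>0$, one exists if and only if $m=\omega(n)$.*

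## 7 Concluding Remarks

The need for $\omega(n)$ model samples comes from using the outputs without their seeds. With access to the seeds, the required budget is set by the regularity of the simulator and the dimension of its input.

We have not found the exact order in every dimension. For $s_n=(\log n)^C$ with $C>1$, our bounds differ by a factor of order $\sqrt{\log\log n}$. The gap widens in larger subpolynomial dimensions, and we do not determine the threshold for $1\ll s_n\ll\log n$.

The error exponent is also an asymptotic criterion, governed here by rare seed configurations. A slowly growing budget gives a slowly vanishing threshold, so Corollary 1 is not a guarantee of power at moderate sample sizes.

# Supplementary Material

Below, $C$ denotes a constant independent of $m$ and $n$ whose value may change between occurrences, and $\mathbf e$ is a fixed unit vector in $\mathbb R^d$.

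## A Proof of Lemma 3

**Almost everywhere continuous simulators.** For almost every $u$, the oscillation of $G$ on the stratum containing $u$ tends to zero. By dominated convergence, the fraction of strata with oscillation above $\epsilon$ tends to zero.

**All simulators.** By Lusin's theorem, some uniformly continuous $F$ satisfies $\lambda(|G-F|>\epsilon/2)\le\epsilon e^{-A}$. By Markov's inequality, this set has conditional probability at most $e^{-A}$ in all but $\epsilon M$ strata. Take $c_i$ to be the value of $F$ at the center of stratum $i$.

**Sobolev simulators.** On the unit cube, let $\Pi$ be the $L^2$ projection onto polynomials of degree less than $r$, extended to $L^1$. We use the following standard bounds.

- We have $\sup|\Pi H|\le C\|H\|_1$. By the Bramble-Hilbert lemma [3], $\|H-\Pi H\|_{W^{r,p}}\le C\|\nabla^rH\|_p$.
- If $rp<s$, then $\|H\|_{p^*}\le C\|H\|_{W^{r,p}}$ with $p^*=sp/(s-rp)$ [1, Theorem 4.12].
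- If $rp=s$ and $p>1$, then $\int\exp\big((|H|/(C\|H\|_{W^{r,p}}))^{p/(p-1)}\big)\,d\lambda\le2$ [1, Theorem 8.27].

Choose a smooth $F$ such that $H=G-F$ has $W^{r,p}$ norm at most $\eta$. Let $H_i$ be the restriction of $H$ to stratum $i$, rescaled to the unit cube. Then

$$\frac1M\sum_i\|H_i\|_1\le\eta,\qquad\frac1M\sum_i\|\nabla^rH_i\|_p^p\le\eta^pM^{-rp/s}.$$

By Markov's inequality, all but $\epsilon M$ strata satisfy

$$\sup|\Pi H_i|\le C_\epsilon\eta,\qquad\|H_i-\Pi H_i\|_{W^{r,p}}\le C_\epsilon\eta M^{-r/s}.$$

For these strata, after enlarging $C_\epsilon$, the measure of $\{|H_i-\Pi H_i|>\epsilon/4\}$ is at most

$$(C_\epsilon\eta)^{p^*}M^{-rp/(s-rp)}\quad\text{if }rp<s,$$

$$2\exp\big(-(C_\epsilon\eta)^{-p/(p-1)}M^{1/(p-1)}\big)\quad\text{if }rp=s.$$

Choose $\eta$ so small that these bounds are at most $e^{-a_M(A)}$ and $C_\epsilon\eta\le\epsilon/4$. For large $M$, $F$ oscillates by at most $\epsilon/2$ on each stratum. Again take $c_i$ to be its value at the center. ∎

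## B Proof of Theorem 2

We run the test on a simulator $G_0$ for which the null hypothesis holds. We then find a small set that captures its calls with sufficient probability, and copy $G_0$ onto that set inside another simulator.

Define the *size* of $\varphi:\mathcal U\to[0,1]$ as $\lambda(\varphi\ne0)+\|\varphi\|_{W^{r,p}}$. The norm is omitted for the class of all simulators.

**Lemma 4.** *For every $\eta\in(0,1)$ there is $A$ with the following property. For every $m$, $\mathcal U$ has a partition into at most $me^{a_m(A)}$ cubes, any $m$ of which lie in $\{\varphi=1\}$ for some $\varphi$ of size at most $\eta$. In the Sobolev cases, $\varphi$ is smooth.*

*Proof.* Use the grid of side $1/L$. For the class of all simulators, take $L=\lceil(m/\eta)^{1/s}\rceil$ and let $\varphi$ be an indicator.

In the Sobolev cases, let $\delta(u)$ be the distance from $u$ to the centers of the chosen cubes. By [27, Chapter VI, Theorem 2], there is a function $\Delta$, smooth away from the centers, with

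$$c_1\delta\le\Delta\le c_2\delta,\qquad|\nabla^i\Delta|\le C_i\delta^{1-i}.$$

The constants do not depend on the centers. Thus $\Delta\le\varrho:=c_2\sqrt s/L$ on the chosen cubes. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

If $rp<s$, take $\varphi=\chi(\Delta/\varrho)$. Its support has measure at most $CmL^{-s}$, and $|\nabla^i\varphi|\le CL^i$. Hence $\|\varphi\|_{W^{r,p}}^p\le CmL^{rp-s}$. It suffices to take $L=\lceil C_\eta m^{1/(s-rp)}\rceil$, for which $L^s\le C'_\eta\,m\cdot m^{rp/(s-rp)}$.

If $rp=s$, take $L\ge3$ and

$$\varphi=\chi\Big(1+\frac{2\log(\Delta/\varrho)}{\log L}\Big),$$

with value $1$ at the centers. Its support has measure at most $CmL^{-s/2}$. For $1\le i\le r$, we have $|\nabla^i\varphi|\le C\delta^{-i}/\log L$, and this derivative vanishes where $\delta<1/L$. Summing over the centers gives

$$\int_{\delta\ge1/L}\delta^{-ip}\,d\lambda\le m\int_{1/L\le|x|\le\sqrt s}|x|^{-ip}\,dx\le Cm\log L.$$

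Hence $\|\varphi\|_{W^{r,p}}^p\le Cm(\log L)^{1-p}$, and $L=\lceil\exp(C_\eta m^{1/(p-1)})\rceil$ suffices. ∎

Since $\tau<\infty$, we can choose increasing sample sizes $n_A$, $A=1,2,\dots$, at which $(m/n)a_m(A)\le\tau+1/A$. Let $\mathcal N$ be the set of these sample sizes. As $a_m$ is increasing in $A$ and $a_m(A)\ge A$, along $\mathcal N$ we have

$$\limsup\frac mn\,a_m(A)\le\tau\ \text{ for every }A,\qquad\frac mn\to0.\tag{4}$$

**Lemma 5.** *Let $t\in[0,1]$. For $n$ in an infinite subset of $\mathcal N$, let $E_n$ be an event of probability at least $c>0$, on which a random set $S_n\subset\mathcal U$ has at most $tm$ points. Then there is $\Phi:\mathcal U\to[0,1]$ of arbitrarily small size such that, along a subsequence,*

$$\mathbf P\big(E_n,\ \Phi=1\text{ on }S_n\big)\ge e^{-n(t\tau+o(1))}.$$

*Proof.* The case $t=0$ is trivial. Otherwise, a partition from Lemma 4 has at most $(e^{1+a_m(A)}/t)^{tm}$ collections of at most $tm$ cubes. For fixed $\eta$, (4) bounds this number by $e^{n(t\tau+o(1))}$. By the pigeonhole principle, there is one collection for which the probability that $E_n$ occurs and the collection covers $S_n$ is at least $e^{-n(t\tau+o(1))}$.

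Fix $\epsilon>0$. We construct $\Phi_J=1-\prod_{i\le J}(1-\varphi_i)$ inductively, starting from $\Phi_0=0$. Multiplication by a fixed smooth function is bounded on $W^{r,p}$. So we can choose $\eta_J$ such that $\varphi(1-\Phi_{J-1})$ has size at most $\epsilon2^{-J}$ whenever $\varphi$ has size at most $\eta_J$.

The first paragraph gives $n_J>n_{J-1}$ and $\varphi_J$ of size at most $\eta_J$ with

$$\mathbf P(E_{n_J},\ \varphi_J=1\text{ on }S_{n_J})\ge e^{-n_J(t\tau+1/J)}.$$

The increments are $\Phi_J-\Phi_{J-1}=\varphi_J(1-\Phi_{J-1})$. Hence $\Phi_J$ increases pointwise to a Borel function $\Phi$ of size at most $\epsilon$, and $\Phi=1$ wherever some $\varphi_J=1$. ∎

**Proof of part 1.** Run the test on $G_0$ with data from $P_{G_0}$. Apply Lemma 5 with $t=1$, where $E_n$ is acceptance and $S_n$ is the set of seeds called. Put

$$G=G_1+\Phi\,(G_0-G_1).$$

Suppose $\Phi=1$ on $S_n$. By induction over the calls, the runs on $G$ and $G_0$ with the same data and private randomness are identical. Thus $e(G,P_{G_0})\le\tau$. The other claims hold when $\Phi$ has small enough size. ∎

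**Proof of part 2.** We build one simulator $G_0$ together with several modifications of it. The test cannot concentrate its calls on all the modified regions at once.

*Step 1: a histogram approximation.* Let $R$ be the minimizer in Lemma 2. It is nonatomic. Every nonatomic standard Borel probability space is Borel isomorphic to the unit interval with Lebesgue measure [16, Theorem 17.41]. Apply this to $R$ and, on a disjoint set, to the part of $P$ singular to $R$, if there is one. We obtain a Borel injection $\iota:\mathbb R^d\to[0,2)$ such that $\iota_\#R$ is uniform on $[0,1)$ and $\iota_\#P$ has a density.

For large $N$, $\iota_\#P$ is within $\epsilon$ in total variation of a histogram $H$ that puts mass $k_i/N^2$ on the bin $J_i=[i/N,(i+1)/N)$. Here $0\le i<2N$ and the $k_i$ are integers. Consequently

$$t:=N^{-2}\sum_{i<N}(N-k_i)^+=\mathrm{TV}(H,\iota_\#R)\le\mathrm{TV}(P,R)+\epsilon.$$

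*Step 2: the simulators.* Define an injection $v$ by $v(w)=\cos(\pi w)\mathbf e$ on $[0,1)$ and $v(w)=(1+w)\mathbf e$ on $[1,2)$. Let $G_0(u)=\cos(\pi Nu^{(1)})\mathbf e$, where $u^{(1)}$ is the first coordinate of the seed.

Cut $\mathcal U$ along this coordinate into $N^2$ equal slabs. On each slab, the output law of $G_0$ is $v_\#\mathrm{Unif}(J_i)$ for some $i<N$, and each $i$ occurs $N$ times. Index the slabs accordingly by $(i,l)\in\mathbb Z_N^2$. Let

$$B_0=\{(i,l):0\le l<N-k_i\},\qquad B_z=B_0+z\quad(z\in\mathbb Z_N^2).$$

Every slab belongs to $B_z$ for exactly a fraction $t$ of the shifts $z$.

Let $\theta_z$ rotate $[0,1)$ by $z_1/N$ and fix $[1,2)$. Put $\sigma_z=v\circ\theta_z\circ\iota$ and $Q_z=(\sigma_z)_\#Q$. Then $(\sigma_z)_\#R=P_{G_0}$, so $D(P_{G_0}\|Q_z)=D(R\|Q)$ for every $z$.

The slabs in $B_z$ carry exactly the surplus of the uniform law over $(\theta_z)_\#H$. Assign them to the bins with a deficit. On each, replace $G_0$ by $v$ composed with an affine map from the slab's first coordinate onto its assigned bin. The resulting simulator has law $(v\circ\theta_z)_\#H$.

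Now multiply the change on each slab by a smooth cutoff in $u^{(1)}$ that vanishes near the slab's ends and equals $1$ on all but a fraction $\epsilon$ of it. This gives a smooth simulator $F_z$ with

$$F_z=G_0\ \text{ outside }B_z,\qquad\mathrm{TV}(P_{F_z},(\sigma_z)_\#P)\le2\epsilon.$$

*Step 3: capturing the calls.* Run the test on $G_0$ with data from $P_{G_0}$. Let $E_n^z$ be the event that it accepts, makes at most $tm$ calls in $B_z$, and

$$\sum_{i=1}^n\log\frac{dP_{G_0}}{dQ_z}(x_i)\le n(D(R\|Q)+\epsilon).\tag{5}$$

By averaging over shifts, every run meets the condition on calls for some $z$. By the law of large numbers, (5) holds for all $z$ with probability tending to one. Hence some fixed $z$ has $\mathbf P(E_n^z)\ge(1-\alpha)/(2N^2)$ for infinitely many $n\in\mathcal N$.

Apply Lemma 5 to the calls in $B_z$, with $\Phi$ of size below $\epsilon$, and set $G=F_z+\Phi(G_0-F_z)$. On the event in that lemma, the run on $G$ equals the accepting run on $G_0$. By (5), replacing the data law by $Q_z$ multiplies the probability of this event by at least $e^{-n(D(R\|Q)+\epsilon)}$. Therefore

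$$e(G,Q_z)\le D(R\|Q)+\epsilon+t\tau\le D_\tau(P\|Q)+(1+\tau)\epsilon.$$

Also $\mathrm{TV}(P_G,(\sigma_z)_\#P)<3\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

## C Proof of Theorem 3

We use Gaussian hypercontractivity [15]: a polynomial $g$ of degree at most $j$ satisfies $\lambda g^4\le9^j(\lambda g^2)^2$. For independent seeds, it gives

$$\mathbf E\|\hat\Gamma-I\|_F^2\le\frac{9^j}m\binom{s+j}j^2\le m^{-1/2}.$$

Thus (3) has probability at least $1-\alpha/2\ge1/2$, and conditioning on it at most doubles any probability. The McDiarmid bound in Theorem 1 also holds for independent seeds. Applied at level $\alpha/2$, it shows that the screened test has level $\alpha$.

Let $\hat\lambda$ be the empirical measure of the screened seeds.

**Lemma 6.** *Given $\epsilon\in(0,1)$ and $\Lambda>0$, there are $c>0$ and $m_0$, independent of $s$, such that every $\Lambda$-Lipschitz $F:\mathbb R^s\to[0,1]$ satisfies*

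$$\mathbf P(|\hat\lambda F-\lambda F|>\epsilon)\le4e^{-cm\sqrt{1+j}}\qquad(m\ge m_0).$$

*Proof.* For $j$ below any fixed bound, Hoeffding's inequality suffices. Assume therefore that $j$ is large, and put $\theta=j^{-1/4}$. For independent standard Gaussian vectors $X$ and $Y$, write

$$X_\phi=X\cos\phi+Y\sin\phi,\qquad\bar F(X)=\mathbf E[F(X_\theta)\mid X].$$

We follow the rotation argument of Maurey and Pisier [23]. For smooth $F$,

$$F(X_\theta)-F(X)=\int_0^\theta\langle\nabla F(X_\phi),X'_\phi\rangle\,d\phi,$$

where the derivative $X'_\phi$ is standard Gaussian and independent of $X_\phi$. Jensen's inequality, in $Y$ and then in $\phi$, gives $\lambda e^{\zeta(\bar F-F)}\le e^{\zeta^2\theta^2\Lambda^2/2}$ for all real $\zeta$. Mollification extends this bound to Lipschitz $F$.

Let $g$ be the projection of $\bar F$ onto polynomials of degree at most $j$. The map $F\mapsto\bar F$ multiplies the Hermite component of degree $i$ by $\cos^i\theta$. Hence $\lambda g=\lambda F$, $\lambda g^2\le1$ and $\lambda(\bar F-g)^2\le e^{-j\theta^2}$. For $B=\{|F-g|>\epsilon/3\}$, we obtain

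$$\lambda(B)\le2e^{-\epsilon^2/(72\Lambda^2\theta^2)}+36\epsilon^{-2}e^{-j\theta^2}\le Ce^{-c'\sqrt j}.$$

For large $m$, condition (3) implies $|\hat\lambda g-\lambda g|\le\epsilon/3$ and $\hat\lambda g^2\le2$. By the Cauchy-Schwarz inequality,

$$|\hat\lambda F-\lambda F|\le2\epsilon/3+3\sqrt{\hat\lambda(B)}.$$

A deviation above $\epsilon$ therefore requires at least $\epsilon^2m/81$ seeds in $B$. This has probability at most $2\cdot2^m\lambda(B)^{\epsilon^2m/81}$, which gives the claim for large $j$. ∎

Now assume $m\psi_n/n\to\infty$, so that $m\ge\sqrt n$ eventually. Put $x=\log(2+s/\log n)$ and $y=c_0\log n/x$, with $c_0\in(0,1)$. Then $1+s/y\le e^{2x}/c_0$. The bound $\binom{s+i}i\le(e(1+s/i))^i$ is increasing in $i$, so for $i=\lfloor y\rfloor$,

$$\log\Big(9^i\tbinom{s+i}i^2\Big)\le y\big(\log9+2+4x+2\log(1/c_0)\big)\le\tfrac14\log n,$$

provided that $c_0$ is a small enough absolute constant. Hence $j\ge\lfloor y\rfloor$, and $m\sqrt{1+j}/n\to\infty$.

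Fix $h\in\mathcal H_k$ and $\epsilon>0$. The function $h$ is a uniform limit of bounded Lipschitz functions, and $P_{G_n}h\to Ph$. After rescaling, Lemma 6 gives $\mathbf P(\hat P_mh<Ph-\epsilon)\le e^{-\omega(n)}$.

Outside this event, acceptance implies $\hat Q_nh\ge Ph-2\epsilon$ for large $n$. Markov's inequality yields

$$\beta_n(G_n,Q)\le e^{-\omega(n)}+e^{-n(Ph-\log Qe^h-2\epsilon)}.$$

Let $\epsilon\to0$ and take the supremum over $h$, using the approximation that ends the proof of Theorem 1. The exponent is at least $D(P\|Q)$. ∎

## D Proof of Theorem 4

Write a seed as $(\xi,x)\in\mathbb R\times\mathbb R^{s-1}$. Run the test on $G_0(\xi,x)=\xi\mathbf e$ with data from $Q=P_{G_0}$. Assuming that the claimed budget condition fails, we will construct, along a subsequence, sets $Z_n\subset\mathbb R^{s-1}$ with two properties:

- **(a)** With probability at least $e^{-C_0n}$, the test accepts and the $x$-part of every call lies in $Z_n$.
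- **(b)** The function $F_n=\min\{1,\operatorname{dist}(\cdot,Z_n)\}$ has Gaussian mean at least $c_0>0$.

These properties suffice. Put $G_n=(\xi+\Lambda F_n(x))\mathbf e$, which is $(1+\Lambda)$-Lipschitz. It agrees with $G_0$ when $x\in Z_n$, so (a) gives $\beta_n(G_n,Q)\ge e^{-C_0n}$.

Along a further subsequence, $P_{G_n}$ converges weakly to the law $P$ of $(\xi+\Lambda W)\mathbf e$. Here $W\in[0,1]$ is independent of $\xi$, and $\mathbf EW\ge c_0$ by (b). The variational formula with linear functions, and convexity of the KLD, give

$$\Lambda^2c_0^2/2\le D(P\|Q)\le\Lambda^2/2.$$

For large $\Lambda$, this contradicts uniform optimality.

### D.1 Logarithmic Dimension

Passing to a subsequence and enlarging the budget, assume $m=\lceil\rho n/\sqrt{\log n}\rceil$ for a constant $\rho>0$. We use only the first $\nu=\min\{s-1,\lfloor\log n\rfloor\}$ coordinates of $x$. Note that $\nu=\Theta(\log n)$, and put $\delta=\nu^{-1/2}$.

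On the unit sphere of $\mathbb R^\nu$, the cap above latitude $\vartheta$ has normalized measure

$$V(\vartheta)=c_\nu\int_\vartheta^{\pi/2}\cos^{\nu-2}t\,dt.$$

Choose $\vartheta$ with $V(\vartheta)=w:=e^{-A\sqrt{\log n}}/m$, where the constant $A$ is fixed below.

Since $\cos(\vartheta+t)\le\cos\vartheta\cos t$, we have $w\le\cos^{\nu-2}\vartheta$. For large $n$, $\log(1/w)\le2\log n$, so $\cos\vartheta$ is bounded below by a positive constant independent of $A$. On $[\vartheta-2\delta,\vartheta+2\delta]$, the logarithm of the integrand therefore has derivative $O(\nu)$. Comparing the two halves of this interval gives

$$V(\vartheta-2\delta)\le we^{C_1\sqrt{\log n}},\tag{6}$$

with $C_1$ independent of $A$. Fix $A=C_1+1$.

The sphere has an angular $\delta$-net of at most $(C/\delta)^\nu$ points. By a union bound, $N=\lceil2\nu\log(C/\delta)/w\rceil$ random caps of measure $w$ cover this net with positive probability. Fix such caps and enlarge their angular radii by $\delta$. They now cover the sphere.

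The directions of the calls always lie in some $m$ of these caps, and

$$\log\binom Nm\le m\big(A\sqrt{\log n}+O(\log\log n)\big)=O(n).$$

By the pigeonhole principle, (a) holds when $Z_n$ is the closed cone over one fixed choice of $m$ caps, with the unused coordinates left free.

By (6), the directions within angle $\delta$ of these caps have measure at most $mwe^{C_1\sqrt{\log n}}\to0$. Any point of $\mathbb R^\nu$ with a different direction and norm at least $\sqrt\nu/2$ has distance at least $(\sqrt\nu/2)\sin\delta\ge1/4$ from the cone. This proves (b).

### D.2 Polynomial Dimension

Passing to a subsequence and enlarging the budget, assume $m=\lceil\rho n\rceil$. Fix an integer $q>1/c$. Take $q$ disjoint blocks $x_1,\dots,x_q$ of coordinates of $x$, each of length $b=\lfloor(s-1)/q\rfloor$. Then $b^q/m\to\infty$.

Let $T$ be a $b\times\dots\times b$ tensor of independent standard Gaussian entries, independent of the run. Define

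$$H(x)=b^{-q/2}\langle T,x_1\otimes\dots\otimes x_q\rangle,\qquad\mathcal K=\{x:|x_i|\le2\sqrt b\text{ for all }i\}.$$

Let $\|T\|_{\mathrm{op}}$ be the supremum of $\langle T,v_1\otimes\dots\otimes v_q\rangle$ over unit vectors. Using $1/(2q)$-nets of the spheres, it is at most twice the largest absolute value of $(6q)^{bq}$ standard Gaussian variables. Hence the symmetric convex event $\mathcal C=\{\|T\|_{\mathrm{op}}\le C_q\sqrt b\}$ has probability at least $1/2$. On $\mathcal C$, the restriction of $H$ to the convex set $\mathcal K$ is $C'_q$-Lipschitz.

Šidák's inequality [25] states that, under a centered Gaussian law, a closed symmetric convex set and a symmetric slab are nonnegatively correlated. For fixed $x\in\mathcal K$, $H(x)$ is a linear function of $T$ with variance at most $4^q$. Applying the inequality once for each call gives, conditionally on the run,

$$\mathbf P_T\big(\mathcal C,\ |H|\le1/4\text{ at every call in }\mathcal K\big)\ge\tfrac12\kappa^m,$$

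where $\kappa=\mathbf P(|\mathcal N(0,4^q)|\le1/4)$.

The event $\|T\|_F^2<b^q/2$ has probability at most $e^{-b^q/16}=o(\kappa^m)$. By Fubini's theorem, some fixed $T\in\mathcal C$ with $\|T\|_F^2\ge b^q/2$ therefore satisfies (a) for

$$Z_n=\mathcal K^c\cup\{|H|\le1/4\}.$$

For this tensor, $\lambda H^2=\|T\|_F^2/b^q\ge1/2$. Hypercontractivity and the Paley-Zygmund inequality give $\lambda(|H|\ge1/2)\ge9^{-q}/4$. Moreover, all blocks have norm at most $2\sqrt b-1$ with probability tending to one. A point with both properties has distance at least $\min\{1,1/(4C'_q)\}$ from $Z_n$. This proves (b). ∎
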